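# Trading Battery Capacity for Negotiation Rounds in Energy Sharing Between EV Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric vehicle (EV) charging stations that share energy in real time can negotiate for only a few rounds per slot. This paper asks how many rounds a battery can replace. Suppose each slot allows $k$ rounds and each station holds a reserve of $S$ slots' worth of its line capacity. Let $\Delta$ be the range of grid prices and $\gamma$ the cost of cycling the reserve. We prove that the optimal worst-case loss against untruncated sharing, per slot and unit of line capacity, has order $k^{-1}[\min\{\gamma,\Delta\}+\Delta/(1+kS)]$. An algorithm that exchanges only prices attains this order, and no protocol improves on it. With flat tariffs, firm loads and ideal batteries, the order becomes $\Delta/[k(1+kS)(1+S)]$. In that setting the loss can be removed altogether: for networks of $m\gg k^2$ unit lines, a reserve of order $\sqrt m/k$ is sufficient and, in the worst case, necessary.

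## I. Introduction

Charging stations with solar panels and batteries can lower their bills by exchanging energy, because the grid charges more than it pays. The exchanges must be negotiated again in every slot, and slots are short. Yan and Chen [1] therefore combine Lyapunov optimization with an alternating direction method of multipliers (ADMM) that stops after a fixed number of iterations. Each pair of stations then trades the smaller of its two bids.

They note that the resulting imbalance could go to either the grid or the battery. They choose the grid and assess the truncation by simulation, while their optimality bound concerns the untruncated problem. The other option raises a natural question: *if the battery takes the imbalance, how many negotiation rounds is its capacity worth?*

Online control of networked storage has been studied extensively. Lyapunov methods give a gap inversely proportional to battery size [2], [3]. Distributed versions, including the recent [4], base their guarantees on a converged solution in each slot. The effect of battery capacity on iteration counts was examined numerically in [5]. Reference [6] quantifies the trade-off between storage and transmission capacity without restricting communication.

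Locality has received more attention in queueing networks. Local balancing rules approach full throughput as buffers grow [7], and for one commodity they are stable at full load [8]. For time-invariant problems, finite queues allow a vanishing gap [9]. The closest sharp results concern packet forwarding on $n$-node trees with one destination. There, local protocols need buffers of size $\Theta(\log n)$ [10], [11], and protocols that see $k$ hops need $\Theta(k^{-1}\log n)$, apart from additive terms [12]. To our knowledge, no tight relation between rounds, storage and cost is known for general networks.

This paper makes three contributions.

1. We determine the price of truncation, up to absolute constants, for all $k$, $S$ and $\gamma$. An ideal reserve improves the rate from $1/k$ to $1/(k^2S)$. The lower bound allows randomization, memory and messages of any length.
2. For flat tariffs, firm loads and ideal batteries, we determine a different law, with rate $1/(kS)^2$ for $S\ge1$. This is quadratically better in the battery size than the Lyapunov rate.
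3. In the same setting, we find the reserve that makes truncation free, with no logarithmic gap. It grows as the square root of the network size, in contrast with the logarithmic buffers of [10]–[12].

Several tools are borrowed. The first algorithm uses smoothing and acceleration [13], [14], and it keeps the quadratic drift term as in [4]. One lower bound adapts the pairing of equal levels from the carpool problem [15]. The lossless protocol uses lexicographically optimal allocations [16] and the averaging of local solutions [17].

## II. Mathematical Formulation

### A. System Overview

The stations $i\in\mathcal I$ form a connected graph with at least one line. Line $e$ carries at most $u_e>0$ per slot in either direction, without loss. Orient the lines arbitrarily, let $X=\{x:|x_e|\le u_e\}$, and let $(Dx)_i$ be the net import of station $i$ under the flow $x$. Put

$$d_i=\sum_{e\ni i}u_e,\qquad U=\sum_e u_e=\tfrac12\sum_i d_i .$$

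The grid's sale and purchase prices satisfy $0\le c^-\le c^s(t)<c^b(t)\le c^+$, and $\Delta=c^+-c^-$. A net purchase $g$ costs $\phi_t(g)=\max\{c^b(t)g,\,c^s(t)g\}$.

### B. Modelling of Charging Station

*1) Operating cost.* Station $i$ pays $f_i^t(y)$ in slot $t$ if it receives net energy $y$ from its neighbors and its reserve. We assume only the following.

**A1:** $f_i^t:\mathbb R\to\mathbb R$ is convex, with all slopes in $[-c^+,-c^-]$.

This covers the per-slot problem P3 of [1]. The sharing payments cancel and can be omitted. Divide a station's part of the objective by the Lyapunov weight $V$, and minimize over its grid trade, served demand and main battery for fixed $y$. The result is convex, and access to the grid bounds its slopes.

A station has a *firm load* $\ell_i(t)\in\mathbb R$ if $f_i^t(y)=\phi_t(\ell_i(t)-y)$. An input sequence is *flat* if all loads are firm, $c^b(t)=c^+$ and $c^s(t)=c^-$.

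*2) Reserve.* Each station sets aside battery capacity $Sd_i$:

$$E_i(t+1)=E_i(t)+r_i(t),\qquad 0\le E_i(t)\le Sd_i. \tag{1}$$

Using it costs $\gamma|r_i(t)|$. The initial charge may be chosen freely.

Our upper bounds involving $\gamma$ also cover efficiencies $\eta_c,\eta_d$ and a degradation coefficient $c_b$, with

$$\gamma=\tfrac12\left[c^+(1/\eta_c-\eta_d)+c_b(1/\eta_c+\eta_d)\right].$$

Indeed, conversion losses can be bought at a price of at most $c^+$, and total charge and discharge differ by at most $Sd_i$.

### C. The Price of Truncation

In a *$k$-round protocol*, where $k\ge1$, each station begins slot $t$ by learning the tariffs and its own $f_i^t$. Neighbors then exchange messages for $k$ synchronous rounds. Finally, both ends of each line output the same feasible flow, and each station chooses $r_i(t)$ subject to (1). Stations know the network. They may keep memory, share random bits and send arbitrary messages.

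The protocol's cost and the cost of exact sharing without the reserve are

$$C(t)=\sum_i\left[f_i^t\big((Dx(t))_i-r_i(t)\big)+\gamma|r_i(t)|\right],\qquad C^\circ(t)=\min_{x\in X}\sum_i f_i^t\big((Dx)_i\big).$$

The *loss* of the protocol is

$$\limsup_{T\to\infty}\ \sup_{\text{inputs}}\ \frac1{UT}\,\mathbb E\sum_{t=1}^T\big[C(t)-C^\circ(t)\big].$$

The *price of truncation* $\Gamma(k,S,\gamma)$ is the supremum over networks of the infimum of the loss over protocols. We write $\Gamma_{\rm flat}(k,S)$ for the same quantity with flat inputs and $\gamma=0$. The benchmark uses no forecast, so a positive price is due to limited communication alone.

## III. Online Algorithm

### A. Problem Modification

The function $f_i^t$ can have a kink where the station switches from buying to selling. A reserve can smooth this kink. For $S>0$, set

$$\pi_i=c^+-\frac{\Delta E_i(t)}{Sd_i},\qquad \kappa=\frac{\Delta}{S}+\frac{\gamma(k+1)}2, \tag{2}$$

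and define

$$h_i(z)=\min_{|y|\le d_i}\left\{f_i^t(y)-\pi_i(z-y)+\frac{\kappa}{2d_i}(z-y)^2\right\}. \tag{3}$$

Thus a station that imports $z$ uses $y$ and stores the rest, which it values at $\pi_i$. Let $y_i(z)$ be the unique minimizer. The station's marginal price is $p_i(z)=\pi_i-\kappa(z-y_i(z))/d_i$.

### B. Distributed Implementation

**Algorithm 1: Truncated negotiation with battery settlement (one slot)**

1. Set $x^0=v^1=0$ and $\beta_1=1$.
2. For $n=1,\dots,k$:
   - Each station sends $p_i=p_i((Dv^n)_i)$ to its neighbors.
   - For a line $e$ oriented from $i$ to $j$, both ends compute $x_e^n$, the projection of $v_e^n+u_e(p_j-p_i)/(2\kappa)$ onto $[-u_e,u_e]$.
   - Set $\beta_{n+1}=\big(1+\sqrt{1+4\beta_n^2}\big)/2$ and $v^{n+1}=x^n+(\beta_n-1)(x^n-x^{n-1})/\beta_{n+1}$.
3. Trade $x^k$. With $z_i=(Dx^k)_i$, set $r_i=z_i-y_i(z_i)$.

The *grid variant* needs no reserve. It uses $\pi_i=(c^++c^-)/2$ and $\kappa=\Delta(k+1)/4$, and sets $r_i=0$ in step 3.

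### C. Feasibility Guarantee and Performance Analysis

**Proposition 1.** *On every network, Algorithm 1 satisfies (1) and $|r_i(t)|\le2d_i$. For every sequence obeying A1, even one that depends on earlier decisions,*

$$\sum_{t=1}^T\big[C(t)-C^\circ(t)\big]\le\varepsilon UT+2c^+SU,\qquad \varepsilon=\frac{4\gamma}{k+1}+\frac{4\Delta}{S(k+1)^2}. \tag{4}$$

*The grid variant has loss at most $2\Delta/(k+1)$.*

Appendix A gives the proof. The drift-plus-penalty argument in [1], [2] needs the per-slot objective to be minimized only on time average. With Algorithm 1 as the solver, its gap $A/V$, where $A$ is the drift constant, therefore becomes $A/V+\varepsilon U$.

The next result, proved in Appendix B, shows that both terms of $\varepsilon$ are needed.

**Proposition 2.** *On a path of $n=2k+1$ unit lines, every $k$-round protocol has loss at least*

$$\max\left\{\frac{\min\{\gamma,\Delta/2\}}{3n},\ \frac{\Delta}{12n(1+3nS)}\right\}.$$

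*The first bound holds for flat i.i.d. inputs. The second holds for firm i.i.d. loads, a constant sale price and a stationary Markov purchase price.*

Use the grid variant when $\gamma\ge\Delta$ or $kS\le1$, and Algorithm 1 otherwise. The two propositions then give, with absolute constants,

$$\boxed{\ \Gamma(k,S,\gamma)=\Theta\!\left(\frac1k\left[\min\{\gamma,\Delta\}+\frac{\Delta}{1+kS}\right]\right).} \tag{5}$$

## IV. Flat Tariffs

In this section inputs are flat, $\gamma=0$, and

$$N=k(1+kS)(1+S).$$

A load sequence is *self-sufficient* if $\ell(t)\in DX$ for all $t$. Exact sharing then needs neither the grid nor a battery.

### A. Negotiating Across Slots

Under a flat tariff, a grid trade can be postponed at no cost. Stations can run on their reserves for $\Theta(S)$ slots while one negotiation of $\Theta(kS)$ rounds takes place. This batching turns out to be optimal.

**Proposition 3.** *For all $k\ge1$ and $S\ge0$,*

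$$\frac{\Delta}{384N}\le\Gamma_{\rm flat}(k,S)\le\frac{576\Delta}{N}. \tag{6}$$

*Moreover, there is a network of maximum degree at most three, with at most $192N$ unit lines, on which a random self-sufficient sequence forces every protocol to pay at least $\Delta/2$ per slot in long-run expectation.*

The proof is in Appendix C.

### B. When Truncation Is Free

The bad network in Proposition 3 has $O(N)$ lines. No substantially smaller one exists, as Appendix D shows.

**Proposition 4.** *If all $u_e\ge1$ and $U\le10^{-7}N$, some deterministic $k$-round protocol has loss zero. On self-sufficient sequences it never trades with the grid.*

We have $N\ge(kS)^2$ always, and $N\le4(kS)^2$ when $S\ge1$. Hence, for $m\ge768k^2$, the reserve needed to make truncation free on all networks with at most $m$ unit lines is

$$\boxed{\ S=\Theta(\sqrt m/k).} \tag{7}$$

## V. Discussion

Table I summarizes (5) and (6).

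**Table I. Order of the price of truncation for $\gamma=0$.**

| Reserve | General inputs | Flat inputs |
|---|---|---|
| $S\le1/k$ | $\Delta/k$ | $\Delta/k$ |
| $1/k\le S\le1$ | $\Delta/(k^2S)$ | $\Delta/(k^2S)$ |
| $S\ge1$ | $\Delta/(k^2S)$ | $\Delta/(kS)^2$ |

A reserve below $1/k$ slots does not change the order. A one-slot reserve lets $O(\sqrt k)$ rounds match the best guarantee of $k$ rounds without a reserve. Beyond one slot, doubling the rounds is worth quadrupling the reserve under real-time prices, and doubling it under flat tariffs. When $0<\gamma\le\Delta$, capacity beyond $S=\Delta/(\gamma k)$ no longer improves the order.

These are worst-case results. The upper bounds apply to every topology, but the lower bounds use networks of diameter greater than $k$. The protocol of Proposition 4 exchanges local energy data, and we do not claim that it is computationally efficient. Constants are not optimized. We have not determined the order for flat inputs when $S>1$ and $0<\gamma<\Delta/(1+kS)$.

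## VI. Conclusion

This paper has quantified how far storage can replace negotiation in real-time energy sharing. The findings are as follows.

(1) The price of truncation is given by (5), and one price message per station and round attains it.

(2) With flat inputs and ideal batteries, it falls as $(kS)^{-2}$ for $S\ge1$.

(3) In that setting, a reserve of order $\sqrt m/k$ removes it on networks of $m\gg k^2$ unit lines, and this order is optimal.

## Appendix

### A. Proof of Proposition 1

**Feasibility.** Drop the indices and suppose $0\le E\le Sd$. Since $|z|,|y|\le d$, we have $|r|\le2d$.

If $r>0$, then $y<d$, so the right derivative of the objective in (3) is nonnegative. By A1,

$$\kappa r/d\le\pi-c^-=\Delta\big(1-E/(Sd)\big).$$

As $\kappa\ge\Delta/S$, this gives $E+r\le Sd$. If $r<0$, then $y>-d$, and the left derivative gives $\kappa|r|/d\le c^+-\pi=\Delta E/(Sd)$. Hence $E+r\ge0$.

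**Negotiation error.** Up to a linear term, $h_i$ is a Moreau envelope. It is therefore convex, and $h_i'=-p_i$ is $(\kappa/d_i)$-Lipschitz. Let $H(x)=\sum_ih_i((Dx)_i)$ and $\|x\|^2=\sum_ex_e^2/u_e$. By Cauchy–Schwarz,

$$\sum_i(Dx)_i^2/d_i\le2\|x\|^2.$$

Thus $H$ has a $2\kappa$-Lipschitz gradient in the coordinates $x_e/\sqrt{u_e}$. In these coordinates, step 2 is the FISTA method of [14].

Theorem 4.4 of [14] states that, for a convex function with $L$-Lipschitz gradient minimized over a closed convex set, $k$ FISTA steps leave an error of at most $2L\|x^0-x^*\|^2/(k+1)^2$, where $x^*$ is a minimizer. Here $\|x^*\|^2\le U$. Taking $y=z$ in (3) shows that $\min_XH\le C^\circ(t)$. Therefore

$$H(x^k)\le C^\circ(t)+\frac{4\kappa U}{(k+1)^2}. \tag{A.1}$$

**Cost.** Define

$$P(t)=\sum_i\left[c^+E_i(t)-\frac{\Delta E_i(t)^2}{2Sd_i}\right]\in[0,2c^+SU].$$

By (2) and (3),

$$C(t)-[P(t+1)-P(t)]=H(x^k)+\gamma\sum_i\left[|r_i|-\frac{(k+1)r_i^2}{4d_i}\right]\le H(x^k)+\frac{2\gamma U}{k+1}.$$

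Substituting (A.1) and summing over $t$ gives (4).

For the grid variant, A1 gives

$$f(z)\le f(y)-\pi(z-y)+\tfrac\Delta2|z-y|\le h(z)+\frac{\Delta^2d}{8\kappa}$$

at $y=y(z)$. Summing over stations and using (A.1) yields $C(t)-C^\circ(t)\le2\Delta U/(k+1)$. ∎

### B. Proof of Proposition 2

It suffices to use a random input that is independent of the protocol's random bits. Number the stations $0,\dots,n$, and give load zero to the interior ones. Independently in each slot, let $(\ell_0,\ell_n)$ equal

$$(0,1),\quad(0,0),\quad(-1,1)\qquad\text{with probabilities}\qquad\tfrac12,\ \tfrac14,\ \tfrac14.$$

Put $\sigma_t=1$ in the first case and $\sigma_t=-1$ otherwise. Then $\sum_i\ell_i=\mathbf 1\{\sigma_t=1\}$ and $C^\circ(t)\le c^b(t)\mathbf 1\{\sigma_t=1\}$.

Let $a\ge0$, and let $M_t\in[c^-+a,\,c^+-a/3]$ be determined before slot $t$. Set

$$c^s(t)=c^-,\qquad c^b(t)=M_t+a/3,\qquad\lambda_t=M_t+a\sigma_t.$$

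Condition on the past, on $M_t$ and on the random bits. The grid purchase $g_i=\ell_i-(Dx)_i+r_i$ then depends only on $\ell_0(t)$ if $i\le k$, and only on $\ell_n(t)$ if $i>k$. Given either load, the mean of $\sigma_t$ is $1/3$ or $-1$. So the conditional mean of $\lambda_t$ lies in $[c^s(t),c^b(t)]$, and $\mathbb E\phi_t(g_i)\ge\mathbb E\lambda_tg_i$.

Write $Q_t=\sum_iE_i(t)\in[0,2nS]$. Sum over stations and use $\lambda_t-c^b(t)=2a/3$ when $\sigma_t=1$. This gives

$$\mathbb E[C(t)-C^\circ(t)]\ge\frac a3+\mathbb E\big[\lambda_t(Q_{t+1}-Q_t)+\gamma|Q_{t+1}-Q_t|\big]. \tag{B.1}$$

**Case 1: constant price.** Take $a=\min\{\gamma,\Delta/2\}$ and $M_t=M=c^+-a/3$. The input is flat. The bracket in (B.1) is at least $M(Q_{t+1}-Q_t)$, whose sum over $t$ is bounded. The loss is therefore at least $a/(3n)$.

**Case 2: moving price.** Take $K=\lfloor6nS\rfloor+1$, $a=\Delta/(K+1)$ and $M_t=c^-+aL_t$. Here $L_1$ is uniform on $\{1,\dots,K\}$, and $L_{t+1}$ is $L_t+\sigma_t$ clipped to that range. Every $L_t$ is uniform.

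We have $\mathbb E\lambda_tQ_t=\mathbb EM_tQ_t$. Also $\lambda_t\ge M_{t+1}$ unless $L_t=1$ and $\sigma_t=-1$. That event has probability $1/(2K)$, and on it $\lambda_t=M_{t+1}-a$. Hence the right side of (B.1) is at least

$$\frac a3-\frac{anS}{K}+\mathbb E[M_{t+1}Q_{t+1}-M_tQ_t].$$

The last term telescopes. The rest is at least $a/6\ge\Delta/[12(1+3nS)]$. Dividing by $U=n$ completes the proof. ∎

### C. Proof of Proposition 3

**Lemma 1.** *Fix a network, flat inputs, $\gamma=0$ and an integer $\tau\ge1$. A $k\tau$-round protocol with $S=1$ yields a $k$-round protocol with $S=5\tau$ and no greater loss. If the first avoids the grid on self-sufficient sequences, so does the second.*

*Proof.* Let $\hat\ell_i$ be $\ell_i$ clipped to $[-d_i,d_i]$, and trade $\ell_i-\hat\ell_i$ with the grid immediately. The function $\phi$ is subadditive, and

$$\phi(\ell_i-z)=\phi(\ell_i-\hat\ell_i)+\phi(\hat\ell_i-z)\qquad\text{for }|z|\le d_i.$$

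We may therefore assume $|\ell_i|\le d_i$.

Group the slots into batches of length $\tau$, with mean loads $\bar\ell^j$. During batch $j+1$, simulate slot $j$ of the given protocol on $\bar\ell^j$, using a virtual reserve $\tilde E$. This produces $x^j$, $r^j$ and $g^j=\bar\ell^j-Dx^j+r^j$. In every slot of batch $j+2$, send $x^j$ and buy $g^j$. Make no trades in the first two batches.

In a slot $t$ of batch $j+2$, the real reserve changes by $r^j+\bar\ell^j-\ell(t)$. Start it at $\tau\tilde E_i(1)+2\tau d_i$. The accumulated $r^j$ terms keep the first summand in $[0,\tau d_i]$. The remaining accumulated terms cancel, except for at most $2\tau$ loads or mean loads, each of size at most $d_i$. The reserve thus stays in $[0,5\tau d_i]$.

Batch $j+2$ costs $\tau$ times simulated slot $j$. The exact cost is convex in the load, so $\tau$ times its value at $\bar\ell^j$ is at most its sum over batch $j$. The first and last batches contribute a bounded amount. Finally, $DX$ is convex, so averaging preserves self-sufficiency. ∎

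**Upper bound.** For $S<5$, Proposition 1 gives a loss of at most $8\Delta/[k(1+kS)]\le48\Delta/N$. For $S\ge5$, apply Lemma 1 to Algorithm 1 with $\tau=\lfloor S/5\rfloor\ge S/10$. The loss is at most $400\Delta/(kS)^2$, and $N\le1.44(kS)^2$.

**The network.** Let $K=\lfloor4kS\rfloor+1$ and $\tau=\lfloor12S\rfloor+1$. Take $2K$ paths, called *feeders*, each with stations $0,\dots,k\tau+2K-1$. Station $0$ is the *tip*, and the last $2K-1$ stations are *ports*. Join every two feeders by one *tie* line, using each port once. All capacities equal one, all degrees are at most three, and

$$U\le K(2k\tau+6K)\le192N.$$

The total reserve capacity of one feeder is

$$SU/K\le2kS\tau+6SK\le K\tau. \tag{C.1}$$

**The loads.** Time is divided into phases of $\tau$ slots. At the start of a phase, feeder $a$ has a level $L_a\in\{1,\dots,K\}$, with two feeders on each level. For each level, an independent fair coin gives one of them the sign $\sigma_a=1$ and the other the sign $-1$.

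Define a feasible flow $x^\circ$ as follows.

- A tie between different levels carries one unit toward the higher level.
- On each level, one unit travels from the tip with sign $-1$ to the tip with sign $1$, through the tie joining their feeders.

The load throughout the phase is $Dx^\circ$. It is self-sufficient, so $C^\circ(t)=0$. After the phase, the new level $L_a'$ is $L_a+\sigma_a$ clipped to $\{1,\dots,K\}$. Each level again holds two feeders.

Only the tip loads depend on the current coins, and every port is more than $k\tau$ hops from every tip. Given the past and the random bits, the protocol's tie flows throughout the phase therefore do not depend on these coins.

**The cost.** Put $\delta=\Delta/(K+1)$, $M_a=c^-+\delta L_a$ and $\lambda_a=M_a+\delta\sigma_a\in[c^-,c^+]$. Every station on feeder $a$ has $\phi(g_i)\ge\lambda_ag_i$, where $g=D(x^\circ-x)+r$. Writing $x_{ba}$ for the tie flow from $b$ to $a$, we obtain

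$$C(t)\ge\sum_{\{a,b\}}(\lambda_a-\lambda_b)(x^\circ_{ba}-x_{ba})+\sum_a\lambda_a\sum_{i\in a}r_i. \tag{C.2}$$

Average over the current coins. A tie with $L_a>L_b$ contributes $\delta(L_a-L_b)(1-x_{ba})\ge0$. A tie within a level contributes $\mathbb E[2\delta\sigma_a(\sigma_a-x_{ba})]=2\delta$. The first sum in (C.2) thus contributes at least $2\delta K\tau$ per phase.

Let $Q_a$ and $Q_a'$ be the energy stored on feeder $a$ before and after the phase, and let $M_a'=c^-+\delta L_a'$. We have $\mathbb E\lambda_aQ_a=\mathbb EM_aQ_a$. Moreover $\lambda_a\ge M_a'$, except on one feeder where $\lambda_a=M_a'-\delta$. By (C.1), the second sum contributes at least

$$\mathbb E\sum_a(M_a'Q_a'-M_aQ_a)-\delta K\tau$$

per phase. After telescoping, the long-run cost per slot is at least $\delta K\ge\Delta/2$. Dividing by $U\le192N$ proves the lower bound. ∎

### D. Proof of Proposition 4

Suppose station $i$ holds a real number $b_i$. Define its level under a flow $x$, and the total excess above a threshold $\theta$, by

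$$q_i(x)=\frac{b_i+(Dx)_i}{d_i},\qquad\Psi_x(\theta)=\sum_id_i\big(q_i(x)-\theta\big)_+.$$

The next lemma gives a local rule that is exactly optimal at every threshold, except those near which many stations gather.

**Lemma 2.** *Let all $u_e\ge1$, and let $R$ be a positive integer with $R^2\ge2U$. In $10R$ rounds the stations can compute $x\in X$ such that each $\theta\in\mathbb R$ satisfies at least one of the following:*

*(a) $\Psi_x(\theta)=\min_{x'\in X}\Psi_{x'}(\theta)$.*

*(b) For some $0<\rho\le24U/R^2$,*

$$\Psi_x(\theta+\rho)+\Psi_x(\theta-\rho)-2\Psi_x(\theta)>R^2\rho^2/25.$$

*Proof.* **Step 1: the global solution.** Call a flow *balanced* on a line if the two ends have equal levels, or the line carries its full capacity from the higher level to the lower. A minimizer $x^*$ of $\sum_id_iq_i(x)^2$ over $X$ is balanced on every line. Write $q^*=q(x^*)$.

For any $\theta$, the flow $x^*$ saturates every line leaving $Z=\{i:q_i^*>\theta\}$. Hence every $x'\in X$ satisfies

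$$\Psi_{x'}(\theta)\ge\sum_{i\in Z}d_i(q_i(x')-\theta)\ge\Psi_{x^*}(\theta).$$

So $x^*$ attains the minimum in (a) for all $\theta$.

**Step 2: crowded levels.** For an interval $Y$, let $\nu(Y)=\sum_{i:q_i^*\in Y}d_i$. Let $\Omega$ be the union of all open intervals $Y$ with $\nu(Y)>R^2|Y|$. It is bounded and contains every $q_i^*$. Call its connected components *bands*.

If $\theta\notin\Omega$, every closed interval $Y$ containing $\theta$ has $\nu(Y)\le R^2|Y|$. Each band $I$ satisfies

$$\nu(I)\le R^2|I|\le2\nu(I)\le4U. \tag{D.1}$$

The first inequality holds because the endpoints of $I$ lie outside $\Omega$. For the second, cover a compact subinterval of $I$ by finitely many of the defining intervals. A minimal such cover lies in $I$ and covers each point at most twice. Now let the subinterval increase to $I$.

**Step 3: local estimates.** Let $B$ be the ball of radius $6R$ around station $i$. Let $J_i$ be the convex hull of the values $q_i(x')$, taken over all $x'\in X$ that are balanced on every line with both ends in $B$. Then $q_i^*\in J_i$, and $J_i$ is determined by the numbers $b_j$ with $j\in B$.

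We claim that $J_i$ lies in the band containing $q_i^*$. Otherwise, by symmetry, we may assume that some such $x'$ has $q_i(x')\ge\theta$, where $\theta$ is the upper endpoint of that band. Put

$$W=\{j\in B:\ q_j^*<\theta\le q_j(x')\}.$$

Let $W_s$ be the part of $W$ within distance $s$ of $i$, and let $v_s=\sum_{j\in W_s}d_j$.

Consider a line from $j\in W$ to $j'\in B\setminus W$. If $q_{j'}^*\ge\theta$, then $x^*$ sends full capacity into $j$. Otherwise $q_{j'}(x')<\theta$, and $x'$ sends full capacity out of $j$. In both cases the inflow of $x'-x^*$ to $j$ on this line is nonpositive.

For $s<6R$, positive inflow to $W_s$ can therefore come only from $W_{s+1}\setminus W_s$. This gives

$$\sum_{j\in W_s}d_j(\theta-q_j^*)\le\sum_{j\in W_s}\big(D(x'-x^*)\big)_j\le2(v_{s+1}-v_s).$$

Since $\theta\notin\Omega$, we have $\nu([\theta-\xi,\theta])\le R^2\xi$ for all $\xi\ge0$. The left side is thus at least $\int_0^\infty(v_s-R^2\xi)_+\,d\xi=v_s^2/(2R^2)$. Consequently

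$$v_{s+1}\ge v_s+\frac{v_s^2}{4R^2}\qquad(0\le s<6R).$$

As $i\in W_0$, every step adds a station, so $v_R>R$. Since $v_s\le2U\le R^2$, the recursion also gives

$$\frac1{v_s}-\frac1{v_{s+1}}\ge\frac1{4R^2+v_s}\ge\frac1{5R^2}.$$

Summing over $R\le s<6R$ yields $1/v_R>1/R$, a contradiction. This proves the claim.

**Step 4: the flow.** Call a line $ij$ *settled* if $J_i\cap J_j=\emptyset$, and *open* otherwise. On a settled line, the two intervals reveal $x_e^*$, and we set $x_e=x_e^*$. Let $\operatorname{dist}'$ denote distance in the graph of open lines.

For each station $a$, choose by a fixed rule a flow $x^a\in X$ with the following property. Whenever $\operatorname{dist}'(a,j)<2R$, we have $q_j(x^a)\in J_j$, and $x^a$ takes the settled values on the settled lines at $j$. Such a flow exists because $x^*$ qualifies. The requirements depend only on data within $8R$ hops of $a$.

Define

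$$\omega_a(i)=\min\{R,\,(2R-\operatorname{dist}'(a,i))_+\},\qquad w_a(i)=\frac{\omega_a(i)}{\sum_{a'}\omega_{a'}(i)}.$$

On an open line $e=ij$, set

$$x_e=\sum_a\tfrac12\big(w_a(i)+w_a(j)\big)x_e^a.$$

This is a convex combination, so $x\in X$. Every contributing $a$ is within $2R$ hops of both ends, so $10R$ rounds suffice.

Consider a component of the open graph with $n$ stations. By Step 3, all its intervals $J_j$ lie in one band $I$. If $n\le R$, the weight vector $w(j)$ is the same throughout the component. If $n>R$, each of its stations $i$ has at least $R$ stations within open distance $R$, so $\sum_a\omega_a(i)\ge R^2$. Each $\omega_a$ changes by at most one along an open line. In either case, open neighbors $i,j$ satisfy

$$\sum_a|w_a(i)-w_a(j)|\le2n/R^2.$$

Summing over the open lines at $i$ and using (D.1), we get

$$\Big|q_i(x)-\sum_aw_a(i)q_i(x^a)\Big|\le\frac n{R^2}\le\frac{\nu(I)}{R^2}\le|I|.$$

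The weighted average lies in $J_i\subset I$. Hence $q_i(x)\in3I$, the interval with the same center as $I$ and three times its length.

**Step 5: the alternative.** Suppose $\theta$ lies in no interval $3I$. Then $q_i(x)$ and $q_i^*$ are on the same side of $\theta$ for every $i$. Each line leaving $\{i:q_i^*>\theta\}$ joins different bands and is therefore settled. Thus $\Psi_x(\theta)=\Psi_{x^*}(\theta)$, which is (a).

If instead $\theta\in3I$, take $\rho=6|I|\le24U/R^2$. Every station with $q_i^*\in I$ has $|q_i(x)-\theta|\le\rho/2$. The second difference in (b) equals

$$\sum_id_i\big(\rho-|q_i(x)-\theta|\big)_+\ge\frac{\nu(I)\rho}2\ge\frac{R^2\rho^2}{24}.$$

So (b) holds. ∎

**Lemma 3.** *Let all $u_e\ge1$ and $S\le1$, and let $R$ be a positive integer with $U\le R^2S/150$. Then a $10R$-round protocol has the properties stated in Proposition 4.*

*Proof.* Put

$$\alpha=\frac{R^2}{25},\qquad F(\theta)=\frac\alpha2\Big(\frac S2-\theta\Big)_+^2,\qquad\theta_0=\frac S2-\frac{2U}\alpha\ge\frac S6.$$

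Start from $E_i(1)=(S/2-U/\alpha)d_i$. In slot $t$, apply Lemma 2 with $b_i=E_i(t)-\ell_i(t)$. Let $E_i(t+1)/d_i$ be $q_i(x)$ clipped to $[0,S]$, and trade the difference with the grid.

Let $s(t)$ be the total energy sold. Let $s^\circ(t)=\min_{x'\in X}\sum_i((Dx')_i-\ell_i(t))_+$ be the amount sold under exact sharing. Since $\phi(g)=c^+g+\Delta(-g)_+$,

$$C(t)-C^\circ(t)=c^+\sum_ir_i(t)+\Delta\big(s(t)-s^\circ(t)\big). \tag{D.2}$$

We prove by induction that, for all $\theta\in[0,S]$,

$$\Phi_t(\theta):=\sum_{t'<t}\big(s(t')-s^\circ(t')\big)+\sum_i\big(E_i(t)-\theta d_i\big)_+\le F(\theta). \tag{D.3}$$

The function $\Phi_1$ is the positive part of the tangent to $F$ at $\theta_0$. So (D.3) holds at $t=1$, with equality at $\theta_0$.

The slopes of $\Phi_{t+1}$ lie in $[-2U,0]$. Therefore $\Phi_{t+1}-F$ attains its maximum over $[0,S]$ at some $\theta\in[\theta_0,S/2]$. For $\rho\le24U/R^2<S/6$, both points $\theta\pm\rho$ lie in $[0,S]$. By maximality, the second difference of $\Phi_{t+1}$ at $\theta$ is at most that of $F$, which is at most $\alpha\rho^2$.

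On $[0,S]$ we have the identity

$$\Psi_x(\theta)=s(t)+\sum_i\big(E_i(t+1)-\theta d_i\big)_+,$$

so $\Psi_x$ and $\Phi_{t+1}$ differ by a constant there. Alternative (b) thus fails at the maximizer, and (a) gives

$$\Psi_x(\theta)\le\sum_i\big(E_i(t)-\theta d_i\big)_++s^\circ(t).$$

Hence $\Phi_{t+1}(\theta)\le\Phi_t(\theta)\le F(\theta)$ at the maximizer, which proves (D.3).

Taking $\theta=S$ in (D.3) shows that cumulative sales never exceed those of exact sharing. By (D.2), the total excess cost is at most $2c^+SU$ over any horizon.

On a self-sufficient sequence $s^\circ=0$, so nothing is sold. Taking $\theta=\theta_0$ in (D.3) then shows that the total stored energy never exceeds its initial value. Since the loads sum to zero, nothing is bought either. ∎

To finish the proof of Proposition 4, assume $U\le10^{-7}N$.

**Case 1: $kS\le100$.** Then $N\le101^2k$, so $U\le k$ and the diameter is at most $k$. Every station learns all loads and computes the same optimal flow.

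**Case 2: $kS>100$ and $S<5$.** Take $R=\lfloor k/10\rfloor\ge k/20$ and $S'=\min\{S,1\}$. Then $N\le12k^2S\le24000R^2S'$, so Lemma 3 applies with reserve $S'$.

**Case 3: $kS>100$ and $S\ge5$.** Take $\tau=\lfloor S/5\rfloor$ and $R=\lfloor k\tau/10\rfloor\ge kS/200$. Then $N\le1.44(kS)^2\le57600R^2$, so $U\le R^2/150$. Apply Lemma 3 with reserve $1$, followed by Lemma 1. ∎
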